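# Sparse DogRot: Turning Any Unit-Norm Tight Frame into an Order-Optimal Sensing Matrix by a Sparse Random Rotator

Claude

*Autonomous unpublished manuscript*

## Abstract

The DogRot preconditioner multiplies a coherent sensing matrix $A\in\mathbb R^{p\times n}$ by $Q$, the identity plus a dense skew-symmetric Gaussian matrix. Its analysis concerns mutual coherence, which for weak mixing may certify the recovery of only 1-sparse vectors. We determine how good a sensing matrix $AQ$ can be in the worst case. Let $\theta\le1$ be the root-mean-square length of a column of $Q-I$, let $L=\log(en/p)$, and let $n$ be even. We construct a random rotator, independent of $A$, with only $O(L/\theta^2)$ nonzeros per column. For every unit-norm tight frame $A$, with high probability, basis pursuit stably recovers all $k$-sparse $z$ from $AQz$ for $k\le c\theta^2p/L$. The frame may have repeated columns. When $n$ is a large multiple of $2p$, no mixer of the same strength that is independent of $A$ achieves a higher order of $k$, whatever its distribution. For fixed $\theta$, the number of nonzeros also has optimal order. In particular, at a fixed aspect ratio and strength, a constant number of nonzeros per column gives recovery at linear sparsity.

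## 1 Introduction

Compressed sensing recovers a sparse $z\in\mathbb R^n$ from $y=Bz+e$, where $B$ has $p\ll n$ rows and $\|e\|_2\le\zeta$. The standard decoder is basis pursuit (BP):

$$\hat z\in\arg\min\{\|x\|_1:\ \|Bx-y\|_2\le\zeta\}.\tag{1}$$

For a Gaussian $B$, it recovers all vectors of sparsity $k\asymp p/\log(en/p)$, and no matrix does better. The matrices supplied by applications often have nearly parallel columns, and then recovery can fail at $k=1$.

The DogRot paper (Anonymous, n.d.) proposes to replace such a matrix $A$ by $B=AQ$, where $Q-I$ is skew-symmetric with Gaussian entries of variance $\epsilon$. Write $\theta^2=\epsilon(n-1)$. Its Theorem 3.7 says that correlations between columns shrink by a factor of about $1+\theta^2$. For $\theta\le1$, two equal columns therefore keep a correlation of about $1/2$ or more, and coherence certifies only $k=1$. That paper ends by asking whether other distributions offer a better trade-off between mixing and fidelity.

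We answer this question for the sparsity that BP can recover with $AQ$. For $\theta\le1$, the optimal worst-case order over unit-norm tight frames is

$$k\asymp\frac{\theta^2p}{\log(en/p)},\tag{2}$$

up to an additive constant, among mixers independent of $A$. Theorem 3.3 attains (2) for even $n$, with the same entry variance as DogRot and $O(\theta^{-2}\log(en/p))$ nonzeros per column. Theorem 4.1 shows that (2) cannot be exceeded when $n$ is a large multiple of $2p$. Theorem 4.2 bounds the number of nonzeros from below.

These results concern $AQ$ as a sensing matrix. They apply when mixing precedes measurement, or when the signal $x=Qz$ is sparse in the mixed basis. If $Ax$ has already been recorded and $x$ itself is sparse, no change of variables can distinguish two equal columns of $A$, and we claim no such effect.

## 2 Background: Sparse Recovery under Coherent Sensing Matrices

### 2.1 Frames and the Null Space Property

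**Definition 2.1 ($r$-frame).** A real matrix $A=[a_1,\dots,a_n]$ is an *$r$-frame* if its columns have unit length and $\|A\|_{\rm op}^2\le n/r$, where $0<r\le n$. We write $L=\log(en/r)$.

Thus $r$ is a lower bound on the stable rank. A *unit-norm tight frame* is the case $r=p$, that is, $AA^\top=(n/p)I_p$. The definition allows coherence 1. Examples include $[I_p,\dots,I_p]$ and aliased Fourier samples.

We say that $B$ *recovers sparsity $k$* if every $k$-sparse $z$ is the unique solution of (1) with $y=Bz$ and $\zeta=0$. We use the following facts from Foucart & Rauhut (2013).

- Recovering sparsity $k$ is equivalent to the null space property: $\|v_T\|_1<\|v_{T^c}\|_1$ for all nonzero $v\in\ker B$ and $|T|\le k$.
- Recovering sparsity $k$ forces $k\le p$. When $n/p$ exceeds a large constant, it forces $k\le C(1+p/\log(en/p))$ (their Theorem 10.11).
- If $\|v_T\|_1\le\frac14\|v\|_1+\beta\|Bv\|_2$ for all $v$ and all $|T|\le k$, then $\|\hat z-z\|_1\le4\sigma_k(z)_1+8\beta\zeta$ (their Theorem 4.19). Here $\sigma_k(z)_1$ is the $\ell_1$ distance from $z$ to the $k$-sparse vectors.

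Throughout, $c$ and $C$ denote positive absolute constants.

### 2.2 Prior Art

The closest work is Kasiviswanathan & Rudelson (2019). They derive the restricted isometry property (RIP) of $AR$ from the stable rank of $A$, for several models of random $R$, including sparse ones. Any route through RIP has a built-in cost. For $A=[I_p,\dots,I_p]$, it requires $\Omega(\min\{k,n/p\})$ nonzeros per column (Chandar, 2010; see also Nelson & Nguyen, 2013). Adamczak et al. (2011) prove RIP for independent columns with sub-exponential marginals. A sum of a few frame vectors need not satisfy their hypotheses with useful constants.

Expander matrices avoid RIP. They attain the optimal $k$ with $O(\log(n/k))$ nonzeros per column (Berinde et al., 2008). This corresponds to the frame $[I_p,\dots,I_p]$, and the proof counts collisions between coordinates. To our knowledge, no such result was known for general frames, even without the requirement that $Q$ be near the identity.

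Other methods randomize a Fourier-type system by modulation or convolution (Puy et al., 2012). For random convolution with an arbitrary sampling set, Krahmer et al. (2014) need $p\gtrsim k\log^2k\log^2n$. Mendelson et al. (2018) reach the optimal order with a random sampling set and $k\lesssim\sqrt{n/\log n}$. These two works also give $\ell_2$ error bounds, whereas ours are in $\ell_1$. Chen et al. (2027) obtain the Gaussian phase transition after mixing by a random mask and a dense transform, for random supports in the proportional regime. Feng (2026) combines DogRot with a left preconditioner, again aiming at coherence.

## 3 Reaching the Optimal Sparsity via a Sparse Mixing Matrix

### 3.1 Some Insights on Sparse Mixing

A dense mixer adds a nearly Gaussian vector to each column. A sparse mixer adds a sum of a few columns of $A$, whose geometry depends on $A$. For repeated coordinate vectors, such sums behave well in $\ell_1$. For a generic frame, they behave well in $\ell_2$. We need one argument for these two cases and all those in between.

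We build a dual certificate in stages, starting from the largest coefficients. Each stage adds a vector that correlates with the current columns and is orthogonal to the earlier ones. A potential function keeps the certificate nearly uncorrelated with the columns still to come. Columns of $A$ with a large correlation are frozen. The staging is in the spirit of the golfing scheme (Gross, 2011), and the freezing is borrowed from partial coloring (Lovett & Meka, 2015).

### 3.2 Sparse Diagonal-Dominant Random Rotator

**Definition 3.1 (Sparse DogRot).** Let $n$ be even. Draw a uniformly random perfect matching of $[n]$. For each matched pair $\{i,j\}$, set $J_{ij}=-J_{ji}$ to an independent uniform sign, and set the other entries of $J$ to zero. For independent copies $J_1,\dots,J_s$ and $\theta>0$, define

$$Q_{\theta,s}=I_n+\frac{\theta}{\sqrt s}\,S,\qquad S=J_1+\dots+J_s.$$

Each row and column has at most $s$ off-diagonal nonzeros. The entries above the diagonal are centered and uncorrelated, with variance $\epsilon=\theta^2/(n-1)$. Their first two moments therefore agree with those of DogRot.

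#### 3.2.1 Invertibility and Fidelity

**Lemma 3.2.** *The matrix $Q=Q_{\theta,s}$ is invertible, and for every $x$,*
$$\mathbb E\|Q^{-1}x-x\|_2^2\le\mathbb E\|Qx-x\|_2^2=\theta^2\|x\|_2^2.$$

*Proof.* Skew-symmetry gives $\|Qx\|_2^2=\|x\|_2^2+\|Qx-x\|_2^2$. Hence $Q$ is invertible and $\|Q^{-1}\|_{\rm op}\le1$, which gives the inequality. The equality holds because the $J_l$ are independent, centered and orthogonal matrices. ∎

#### 3.2.2 The Effect of Sparse DogRot: The Null Space Property

**Theorem 3.3 (Optimal Recovery).** *There are absolute constants $C_0,c_0,C>0$ with the following property. Let $A$ be an $r$-frame with $n$ even, let $\theta>0$, and let the integers $s,k$ satisfy*
$$s\ge C_0(1+\theta^{-2})L,\qquad 1\le k\le c_0r/s.$$
*With probability at least $1-n^{-10}$, the matrix $B=AQ_{\theta,s}$ satisfies*
$$\|v_T\|_1\le\tfrac14\|v\|_1+\frac{C\sqrt k}{\theta}\|Bv\|_2\qquad\text{for all }v\in\mathbb R^n,\ |T|\le k.\tag{3}$$
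*Consequently, for every $z$ and every $\|e\|_2\le\zeta$, each solution of (1) obeys $\|\hat z-z\|_1\le4\sigma_k(z)_1+8C\sqrt k\,\zeta/\theta$.*

The proof is in Appendices A–C. The smallest admissible $s$ allows every $k\le c\min\{1,\theta^2\}\,r/L$. If $\theta$ and $n/r$ are fixed, then $Q$ has $O(n)$ nonzeros and $k$ is proportional to $n$.

### 3.3 Practical Implementation

Applying $Q_{\theta,s}$ costs $O(ns)$ operations. Forming $AQ_{\theta,s}$ costs $O(pns)$, compared with $O(pn^2)$ for a dense rotator. We record two consequences of Theorem 3.3. In both, $n$ is even, $s=\lceil C_0(1+\theta^{-2})\log(en/p)\rceil$ and $1\le k\le c_0p/s$.

**Corollary 3.4 (Arbitrary Fourier Samples).** *Let $F_\Omega$ consist of any $p$ distinct rows of the $n$-point Fourier matrix. With probability at least $1-n^{-10}$, the matrix $F_\Omega Q_{\theta,s}$ recovers sparsity $k$ for real vectors.*

*Proof.* Normalize the columns and stack the real and imaginary parts. The result is a $p$-frame. ∎

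**Corollary 3.5 (Arbitrary Conditioning).** *Let $n\ge p$, and suppose that every $p$ columns of $A\in\mathbb R^{p\times n}$ are linearly independent. There is a positive diagonal matrix $W$, depending only on $A$, such that $AW^{-1}Q_{\theta,s}$ recovers sparsity $k$ with probability at least $1-n^{-10}$.*

*Proof.* Under this hypothesis there is an invertible $P$ such that the vectors $Pa_j/\|Pa_j\|_2$ form a unit-norm tight frame (Forster, 2002). Take $W=\operatorname{diag}(\|Pa_j\|_2)$. Left multiplication by $P$ does not change the kernel. ∎

## 4 The Limits of Mixing

In this section $L=\log(en/p)$.

**Theorem 4.1 (Limit on the Recovered Sparsity).** *Let $n\ge Cp$ be a multiple of $2p$. Let $Q$ be any random $n\times n$ matrix with $\mathbb E\|Q-I\|_F^2\le\theta^2n$. There is a fixed unit-norm tight frame $A\in\mathbb R^{p\times n}$ such that, with probability at least $1/2$, the matrix $AQ$ recovers no sparsity*
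$$k\ge C\big(1+\min\{1,\theta^2\}\,p/L\big).$$

The proof is in Appendix D. The theorem covers DogRot with any distribution of its entries, as well as dependent and non-skew variants. With Theorem 3.3, it establishes (2).

**Theorem 4.2 (Limit on the Number of Nonzeros).** *Let $n\ge Cp$ be a multiple of $p$, and let $A=[I_p,\dots,I_p]$. Let $Q$ have at most $s$ nonzeros per column, and suppose that $AQ$ recovers sparsity $k\ge2$.*

*(a) If $k\ge p/(\kappa L)$ with $\kappa\ge1$, then $s\ge cL/\log(2\kappa)$.*

*(b) If every column of $Q-I$ has length at most $\theta$, then $s+1>1/(9\theta^2)$.*

The proof is in Appendix E. Here $Q$ may depend on $A$. Part (a) shows that the order of $s$ in Theorem 3.3 is optimal for fixed $\theta$. Part (b) shows that the factor $\theta^{-2}$ is also needed when all columns are perturbed by at most $\theta$.

## 5 Conclusion

A rotator with $O(\theta^{-2}\log(en/p))$ nonzeros per column gives every unit-norm tight frame of even length the best recovery guarantee that oblivious mixing of strength $\theta\le1$ can offer in the worst case. When $\theta\to0$ and $n/p\to\infty$ together, we have not determined the optimal number of nonzeros. Our constants are large, so the results describe orders of growth and do not predict performance at small sizes.

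## References

R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. *Constr. Approx.*, 2011.

Anonymous. DogRot: Taming highly ill-conditioned sensing matrix in sparse signal recovery by random Gaussian rotator. Manuscript, n.d.

R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.

V. Chandar. *Sparse Graph Codes for Compression, Sensing, and Secrecy*. PhD thesis, MIT, 2010.

Z. Chen, Y. Zhang, Y. Ji, Z. Dong, W. Liu. A projection criterion for Gaussian phase transitions in basis pursuit. arXiv:2612.44452, 2027.

S. Feng. Coherence-minimized sensing matrix design for MRI reconstruction via dual-space projection optimization. arXiv:2605.01753, 2026.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.

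S. Foucart, A. Pajor, H. Rauhut, T. Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *J. Complexity*, 2010.

S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*, 2011.

S. Kasiviswanathan, M. Rudelson. Restricted isometry property under high correlations. arXiv:1904.05510, 2019.

F. Krahmer, S. Mendelson, H. Rauhut. Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.*, 2014.

M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 2015.

S. Mendelson, H. Rauhut, R. Ward. Improved bounds for sparse recovery from subsampled random convolutions. *Ann. Appl. Probab.*, 2018.

V. Milman, G. Schechtman. *Asymptotic Theory of Finite Dimensional Normed Spaces*. Springer, 1986.

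J. Nelson, H. Nguyen. Sparsity lower bounds for dimensionality reducing maps. *STOC*, 2013.

G. Puy, P. Vandergheynst, R. Gribonval, Y. Wiaux. Universal and efficient compressed sensing by spread spectrum and application to realistic Fourier imaging techniques. *EURASIP J. Adv. Signal Process.*, 2012.

# Appendix

## A Proof of Theorem 3.3

A small absolute constant $\eta$ is fixed in Appendix C. Put $\gamma=\eta^2/50000$. We then choose $c_0$ small enough and $C_0$ large enough.

Let $m_i=32^{i-1}$, and let $d$ be least with $m_d\ge k$. For $1\le i\le d+1$, put
$$K_i=sm_i,\qquad u_i=\log(r/K_i).$$
Since $K_{d+1}\le1024c_0r$, every $u_i$ exceeds any prescribed absolute constant. Also $m_1+\dots+m_i\le2m_i$.

A *pattern* of length $i$ is a sequence of vectors $w_1,\dots,w_i\in\mathbb R^n$ with disjoint supports of sizes $m_1,\dots,m_i$ and entries in $[-1,1]\cap s^{-1}\mathbb Z$. Call $w_i$ *regular* if all its nonzero entries have modulus at least $1/64$.

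**Proposition A.1 (Certificates).** *With probability at least $1-n^{-10}$, every pattern $w_1,\dots,w_d$ has a vector $f$ with $\|f\|_2^2\le2K_d$ and $\|A^\top f\|_\infty\le12\sqrt L$ such that*
$$\langle f,ASw_i\rangle\ge(\eta^2\mathbf 1_{\{w_i\text{ regular}\}}-2\gamma)K_i\qquad(i\le d),$$
*and $\langle f,ASw_{d+1}\rangle\ge-2\gamma K_{d+1}$ for every $w_{d+1}$ that extends the pattern.*

*Proof of Theorem 3.3.* Let $\|v\|_1=1$. Sort its coordinates by decreasing modulus, and cut off consecutive blocks $I_1,\dots,I_d$ of sizes $m_1,\dots,m_d$. Put $\alpha_i=\|v_{I_i}\|_\infty$ and $x_i=\alpha_im_i$. Obtain $w_i$ by rounding the entries of $v_{I_i}/\alpha_i$ on $I_i$ away from zero to nonzero multiples of $1/s$. If $\alpha_i=0$, take $w_i=\mathbf 1_{I_i}$. Then $\|v_{I_i}-\alpha_iw_i\|_1\le x_i/s$.

We have $x_1\le1$ and $x_{i+1}\le32\|v_{I_i}\|_1$, so $\sum_ix_i\le33$. Moreover, $x_{i+1}\le32x_i$ always, and $x_{i+1}\le x_i/2$ if $w_i$ is not regular. Since $w_1$ is regular, summing these inequalities gives
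$$\|v_T\|_1\le\sum_ix_i\le66\sum_{w_i\text{ regular}}x_i\qquad(|T|\le k).$$

Take $f$ from Proposition A.1. As $\|Sx\|_1\le s\|x\|_1$, rounding block $i$ changes $\langle f,ASv\rangle$ by at most $12\sqrt L\,x_i\le\gamma sx_i$.

Let $v'$ be the part of $v$ outside the blocks. Then $\|m_dv'\|_\infty\le1$ and $\|m_dv'\|_1\le m_{d+1}$. So $m_dv'$ is a convex combination of sign vectors $w_{d+1}$ that extend the pattern, and $\langle f,ASv'\rangle\ge-64\gamma s$. Altogether,
$$\langle f,ASv\rangle\ge s\big(\eta^2\|v_T\|_1/66-163\gamma\big).$$
Finally, $|\langle f,Av\rangle|\le12\sqrt L\le\gamma\theta\sqrt s$ and $\|f\|_2\le8\sqrt{ks}$. Hence
$$8\sqrt{ks}\,\|Bv\|_2\ge\langle f,Bv\rangle\ge\theta\sqrt s\,\big(\eta^2\|v_T\|_1/66-164\gamma\big).$$
This is (3), with $C=528/\eta^2$. ∎

## B Auxiliary Lemmas

Write $P_H$ for the orthogonal projection onto $H$. An $r$-frame satisfies
$$\frac1n\sum_j\langle f,a_j\rangle^2\le\frac{\|f\|_2^2}{r},\qquad\frac1n\sum_j\|P_Ha_j\|_2^2\le\frac{\dim H}{r}.\tag{4}$$

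**Lemma B.1 (Covering).** *Let $F$ be a subspace, and let $\mathcal K\subset F$ be closed, symmetric and convex, with standard Gaussian measure at least $1/2$ in $F$. Let $K,M>0$ and $0<\eta<1$, and suppose $N=\lceil\eta^2K/M^2\rceil\le n$. Put*
$$\mathcal C=\{h\in\mathcal K:\ \|h\|_2\le\sqrt K,\ \|A^\top h\|_\infty\le M\}.$$
*Then $Z=\{z\in F:\max_{h\in\mathcal C}\langle h,z\rangle\le\eta^2K\}$ is covered by at most $e^{C\eta^2K}(3en/N)^N$ Euclidean balls of radius $3\eta\sqrt K$.*

*Proof.* Take polars in $F$, and let $\mathbb B$ be the Euclidean unit ball of $F$. The polar of an intersection lies in the sum of the polars, so
$$Z\subset\eta^2K\,\mathcal K^\circ+\frac{\eta^2K}{M}\operatorname{conv}\{\pm P_Fa_j\}+\eta^2\sqrt K\,\mathbb B.$$
For a standard Gaussian $g$ in $F$, the seminorm $\|g\|_{\mathcal K}$ has median at most 1, and hence mean at most $C$. Sudakov's inequality states that $\log\mathcal N(T,\rho\mathbb B)\le C\rho^{-2}(\mathbb E\sup_{t\in T}\langle g,t\rangle)^2$, where $\mathcal N$ is the covering number. Both facts are in Ledoux & Talagrand (1991, Chapter 3). They cover the first summand by $e^{C\eta^2K}$ balls of radius $\eta\sqrt K$.

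By Maurey's sampling argument, each point of $\operatorname{conv}\{\pm P_Fa_j\}$ is within $N^{-1/2}$ of an average of $N$ of the vectors $\pm P_Fa_j$. There are at most $\binom{2n+N-1}{N}\le(3en/N)^N$ such averages. They cover the second summand at radius $\eta\sqrt K$. ∎

Call a random sequence $(\iota_t,\varepsilon_t)_{t\le K}$ *spread* if two conditions hold. First, given the earlier indices, $\iota_t\in[n]$ takes each value with probability at most $2/n$. Second, the $\varepsilon_t$ are independent uniform signs, independent of all the indices.

**Lemma B.2 (Small Balls).** *Let $X=\sum_{t\le K}b_t\varepsilon_ta_{\iota_t}$ for a spread sequence and fixed coefficients $1/64\le|b_t|\le1$. Let $K=re^{-u}$, where $u$ exceeds a large absolute constant. Fix a subspace $H$.*

*(a) Suppose $\dim H\le2K$, and let $F=\operatorname{span}\{P_{H^\perp}a_{\iota_t}:t\le K\}$. With probability at least $1-e^{-K}$ over the indices,*
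$$\sup_z\ \mathbb P_\varepsilon\{\|P_FX-z\|_2\le\sqrt K/400\}\le e^{-K/16}.$$

*(b) Suppose $\dim H\le re^{-u/2}$, and let $F=H^\perp$. Then*
$$\sup_z\ \mathbb P\{\|P_FX-z\|_2\le\sqrt K/400\}\le\exp(-2^{-16}uK).$$

*Proof.* We may assume $z\in F$.

(a) Let $o_t\in F$ be the component of $a_{\iota_t}$ orthogonal to $H+\operatorname{span}\{a_{\iota_1},\dots,a_{\iota_{t-1}}\}$. The latter space has dimension at most $3K\le r/100$. By (4) and Markov's inequality, $\|o_t\|_2<1/2$ has conditional probability at most $1/32$. So, except with probability $2^K32^{-K/2}\le e^{-K}$, at least $K/2$ values of $t$ have $\|o_t\|_2\ge1/2$.

Fix such indices and reveal the signs in reverse order. For each of these $t$,
$$\langle X-z,o_t/\|o_t\|_2\rangle=b_t\varepsilon_t\|o_t\|_2+(\text{a function of }\varepsilon_{t+1},\dots,\varepsilon_K).$$
This has modulus at least $1/128$ with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, that happens at least $K/8$ times, except with probability $e^{-K/16}$. The $o_t$ are orthogonal and $128\sqrt8<400$, which proves (a).

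(b) The law of the sequence is at most $2^K$ times that of independent uniform indices and signs. For a standard Gaussian $g$ in $F$, put
$$\phi_t(g)=\frac1n\sum_j\cos\big(\sqrt u\,b_t\langle g,a_j\rangle\big).$$
Using $e^{-u\|x\|_2^2/2}=\mathbb E_ge^{\mathrm i\sqrt u\langle g,x\rangle}$ and Hölder's inequality, we get
$$\mathbb E\,e^{-u\|P_FX-z\|_2^2/2}\le2^K\,\mathbb E_g\prod_t|\phi_t(g)|\le\prod_t\big(2\|\phi_t\|_{L^K}\big).$$
By (4), $\phi_t$ is $\sqrt{u/r}$-Lipschitz. Also by (4), all but a fraction $2e^{-u/2}$ of the columns have $\|P_Fa_j\|_2^2\ge1/2$. Thus $0\le\mathbb E\phi_t\le\exp(-2^{-14}u)+2e^{-u/2}$. Gaussian concentration gives
$$\|\phi_t\|_{L^K}\le\mathbb E\phi_t+C\sqrt{Ku/r}\le\tfrac12\exp(-2^{-15}u).$$
Markov's inequality finishes the proof, since $400^{-2}/2<2^{-16}$. ∎

**Lemma B.3 (Few Internal Edges).** *Let $s$ exceed a large absolute constant. Except with probability $n(en)^{-20}$, every set of $m\le n/s$ indices contains at most $\sqrt s\,m$ edges of the $s$ matchings, counted with multiplicity.*

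*Proof.* Fix the set and reveal its at most $sm$ incident edges one at a time. Each ends inside the set with conditional probability at most $2m/n$. With $b=\lceil\sqrt s\,m\rceil$, the probability of at least $b$ internal edges is at most
$$\binom{sm}{b}\Big(\frac{2m}n\Big)^b\le\Big(2e\sqrt{\frac mn}\Big)^b\le\Big(\frac m{en}\Big)^{21m}.$$
Here we used $\sqrt s\le\sqrt{n/m}$ and the size of $s$. Sum over the at most $(en/m)^m$ sets of each size, using $m\log(en/m)\ge\log(en)$. ∎

## C Proof of Proposition A.1

**Step 1: Revealing the matchings.** Fix a pattern of length $d+1$, and call the support of $w_i$ *level $i$*. Order its indices level by level, increasingly within each level. Process the pairs $(j,l)$, $l\le s$, in this order of $j$.

Call $(j,l)$ *backward* if the partner of $j$ in the $l$-th matching precedes $j$. If the pair is not backward, reveal $\xi_{jl}=AJ_le_j$, together with the partner and the sign. If it is backward, let $\xi_{jl}$ be an auxiliary uniformly random signed column of $A$. The auxiliary variables are independent and are drawn once, for all patterns.

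Each new partner is uniform among at least $n/2$ indices, and different non-backward pairs use different edges. So, given the earlier levels, the $K_i$ signed columns of level $i$ form a spread sequence. Define
$$X_i=\sum_{j,l}w_i(j)\,\xi_{jl}.$$

Call level $i$ *thin* if $u_i>2L$, and *thick* otherwise. The thin levels come first, and there are at most $2L$ thick ones. Put $\nu_i=u_i$ on thin levels and $\nu_i=1$ on thick levels.

We construct $f_0=0$ and $f_i=f_{i-1}+h_i$ for $i\le d$, using only the first $i$ levels. Set
$$\Psi(f)=\frac1n\sum_j(\cosh\langle f,a_j\rangle-1).$$
The construction maintains four properties.

1. The vector $h_i$ is orthogonal to all earlier $h$'s and to all $\xi_{jl}$ of earlier levels, and $\|h_i\|_2^2\le K_i$. Hence $\|f_i\|_2^2\le2K_i$.
2. $\|A^\top f_i\|_\infty\le2$ on thin levels, and $\|A^\top f_i\|_\infty\le12\sqrt L$ on thick levels.
3. $\Psi(f_i)\le16K_i/r$.
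4. If $w_i$ is regular, then $\langle h_i,X_i\rangle\ge\eta^2K_i$.

If $w_i$ is not regular, take $h_i=0$. Otherwise, Steps 2 and 3 define a set $\mathcal C$, as in Lemma B.1, every element of which satisfies properties 1–3. Step 4 finds an element that satisfies property 4.

In Steps 2–5 write $K=K_i$, $u=u_i$ and $\tau_j=\langle f_{i-1},a_j\rangle$. Let $H_0$ be the span of the earlier $h$'s and the $\xi$'s of earlier levels. Then $\dim H_0\le2K/31$.

**Step 2: Thin levels.** Let $H$ be spanned by $H_0$ and the columns $a_j$ with $|\tau_j|>1$. By (4) there are at most $(n/r)K/16$ such columns. Hence $\dim H\le e^LK\le re^{-u/2}$.

Define $\mathcal C$ using $F=\mathcal K=H^\perp$ and $M=1$. Adding $h\in\mathcal C$ leaves the correlations with $|\tau_j|>1$ unchanged and moves the others by at most 1. This gives property 2. Property 3 follows from (4), because $\cosh\tau-1\le\tau^2$ for $|\tau|\le2$.

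**Step 3: Thick levels.** Each regular thick level will use a subspace $F$ of dimension at most $K$, orthogonal to those of the earlier thick levels. Let $G$ be the sum of these earlier subspaces. Put $V_j=\|P_Ga_j\|_2^2\le1$ and
$$\Phi=\frac1n\sum_je^{-LV_j/2}\cosh(\sqrt L\,\tau_j).$$
At the first thick level, $\Phi\le e^{2L}$. We show below that each level multiplies $\Phi$ by at most 8. Therefore $\Phi\le e^{2L}8^{2L}\le e^{7L}$ throughout. It follows that the number of $j$ with $|\tau_j|>11\sqrt L$ is at most
$$2ne^{-7L/2}\le re^{-2L}\le K.$$

Let $H$ be spanned by $H_0$, $G$ and these columns, so that $\dim H\le2K$. Reveal the indices of level $i$, but not its signs. Take $F$ as in Lemma B.2(a), and put $\sigma_j=\|P_Fa_j\|_2$. Let $\mathcal K$ be the set of $h\in F$ that satisfy both
$$\frac1n\sum_je^{-L(V_j+\sigma_j^2)/2}\cosh(\sqrt L\,\tau_j)\cosh(\sqrt L\,\langle h,a_j\rangle)\le4\Phi,$$
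$$\frac1n\sum_j\big(\cosh\tau_j\,\cosh\langle h,a_j\rangle-1\big)\le4\big(2\Psi(f_{i-1})+K/r\big).$$

Both left sides are nonnegative, even, convex functions of $h$. For a standard Gaussian $h$ in $F$, the first has mean $\Phi$. The second has mean at most $2\Psi(f_{i-1})+K/r$, by (4) and the inequalities $e^{\sigma_j^2/2}\le1+\sigma_j^2\le2$. By Markov's inequality, $\mathcal K$ has Gaussian measure at least $1/2$.

Define $\mathcal C$ using this $\mathcal K$ and $M=\sqrt L$. Property 2 follows as in Step 2. Since $F\perp G$, the new value of $V_j$ is $V_j+\sigma_j^2$. Now use
$$\cosh(\tau+x)-1\le2(\cosh\tau\cosh x-1).$$
For $h\in\mathcal C$, this shows that the new value of $\Phi$ is at most $8\Phi$, and that
$$\Psi(f_{i-1}+h)\le16\Psi(f_{i-1})+8K/r\le16K/r.$$

**Step 4: Choosing $h_i$.** For large $C_0$ we have $\eta^2K/M^2\ge1$. So the integer $N$ of Lemma B.1 satisfies
$$N\log\frac{3en}N\le\frac{2\eta^2K}{M^2}\Big(L+u+\log\frac{3M^2}{\eta^2}\Big)\le C\eta^2\log(1/\eta)\,\nu_iK.$$
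The last step uses $M=1$ and $L<u/2$ on thin levels, and $M^2=L$ and $u\le2L$ on thick levels.

Fix $\eta<1/1200$ so small that the cover of $Z$ in Lemma B.1 has at most $\exp(2^{-17}\nu_iK)$ balls. On thin levels, $Z$ is determined by the earlier levels. On thick levels, it is determined by those and the current indices. Lemma B.2 therefore gives
$$\mathbb P\{P_FX_i\in Z\mid\text{earlier levels}\}\le e^{-K}+\exp(-2^{-17}\nu_iK).$$
Outside this event, some $h_i\in\mathcal C$ satisfies property 4. Choose it by a fixed rule.

**Step 5: The earlier certificate.** We claim that, for every $i\le d+1$, regular or not,
$$\mathbb P\{\langle f_{i-1},X_i\rangle<-\gamma K\mid\text{earlier levels}\}\le e^{-\gamma\nu_iK/8}.\tag{5}$$
Since the sequence is spread and $\|w_i\|_\infty\le1$,
$$\mathbb E\,e^{-\lambda\langle f_{i-1},X_i\rangle}\le\Big(1+\frac2n\sum_j(\cosh\lambda\tau_j-1)\Big)^K.$$
On a thick level take $\lambda=1$. By property 3, the bracket is at most $1+e^{-u}$. On a thin level take $\lambda=u/4$. Then $|\tau_j|\le2$ gives $\cosh\lambda\tau_j-1\le\tau_j^2e^{u/2}/4$, so by (4) the bracket is at most $1+e^{-u/2}$. In both cases Markov's inequality gives (5), because $u$ is large.

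**Step 6: The union bound.** The event that Step 4 or (5) first fails at level $i$ has probability at most $3e^{-\gamma\nu_iK_i/8}$. This event involves only $w_1,\dots,w_i$. Put
$$\Lambda_i=\log(2esn/m_i)=L+u_i+\log(2s^2).$$
The number of patterns of length $i$ is at most $\prod_{l\le i}(2esn/m_l)^{m_l}\le e^{2m_i\Lambda_i}$. For large $C_0$, we have $22\Lambda_i\le\gamma\nu_is/8$ on both kinds of level. The total failure probability at level $i$ is thus at most
$$3e^{-20m_i\Lambda_i}\le3(en)^{-20}.$$
Summing over the levels and adding the exceptional event of Lemma B.3 gives at most $4n(en)^{-20}\le n^{-10}$.

**Step 7: Removing the auxiliary columns.** Take $f=f_d$ and put $h_{d+1}=0$. By property 1,
$$\langle f,X_i\rangle=\langle f_{i-1},X_i\rangle+\langle h_i,X_i\rangle\qquad(i\le d+1).$$
The vectors $ASw_i$ and $X_i$ differ only through backward pairs. By Lemma B.3, level $i$ has at most $2\sqrt s\,m_i$ of them. Each changes the inner product with $f$ by at most $24\sqrt L$. The total change is at most $48\sqrt{L/s}\,K_i\le\gamma K_i$. Together with property 4 and (5), this proves the proposition. ∎

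## D Proof of Theorem 4.1

By the general bound in Section 2.1, we may assume that $\theta$ is below a small absolute constant and that $L\le p$.

Let $R=n/(2p)$, and let $A_0=[O_1,\dots,O_R]$ consist of independent Haar orthogonal matrices, independent of $Q$. Put $D=[I_{n/2},I_{n/2}]$. Then $A=A_0D$ is a unit-norm tight frame. Write $\Gamma=DQ=D+\Delta$, so that $AQ=A_0\Gamma$.

With probability at least $0.9$, $\|Q-I\|_F^2\le10\theta^2n$. Fix such a $Q$. At least $n/4$ indices $j\le n/2$ are *good*, meaning that $\|\Delta e_j\|_2\le9\theta$ and $\|\Delta e_{j+n/2}\|_2\le9\theta$. Choose disjoint groups $G_1,\dots,G_p$ of good indices, each of size $\lfloor n/(4p)\rfloor$.

**Every vector has a short representation.** We follow Milman's proof of Dvoretzky's theorem. Define the seminorm
$$\phi(f)=\max_{x\in U}\langle A_0^\top f,\Gamma x\rangle,\qquad U=\{x:\|x\|_1\le1,\ \|\Gamma x\|_2\le4/\sqrt p\}.$$
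For a fixed unit vector $f$, the vector $\omega=A_0^\top f$ consists of $R$ independent uniform points of the sphere $\mathbb S^{p-1}$. In particular, $\mu=\mathbb E\phi(f)$ does not depend on $f$.

Let $j_i$ maximize $|\omega_j|$ over $G_i$, and set $x=p^{-1}\sum_i\operatorname{sign}(\omega_{j_i})e_{j_i}$. Given the moduli of the entries of $\omega$, their signs are independent and uniform. Since $\|\Gamma e_{j_i}\|_2\le2$, we have $x\in U$ with conditional probability at least $3/4$. Hence
$$\mu\ge\frac1p\sum_i\Big(\frac34\,\mathbb E\max_{j\in G_i}|\omega_j|-\mathbb E\max_{j\in G_i}|\langle\omega,\Delta e_j\rangle|\Big).$$

The second expectation is at most $C\theta\sqrt{L/p}$, because $\omega$ is $C/\sqrt p$-subgaussian. For the first, write the blocks of $\omega$ as $g^{(l)}/\|g^{(l)}\|_2$ with standard Gaussian $g^{(l)}$. Lengths and directions are independent, so
$$c\sqrt L\le\mathbb E\max_{j\in G_i}|g_j|\le\mathbb E\max_l\|g^{(l)}\|_2\cdot\mathbb E\max_{j\in G_i}|\omega_j|\le3\sqrt p\;\mathbb E\max_{j\in G_i}|\omega_j|.$$
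Since $\theta$ is small, $\mu\ge c\sqrt{L/p}$.

A 1-Lipschitz function on $(\mathbb S^{p-1})^R$, with the Euclidean metric, deviates from its mean by more than $t$ with probability at most $Ce^{-cpt^2}$ (Milman & Schechtman, 1986, Chapter 6). As $\phi(f)$ is $4/\sqrt p$-Lipschitz in $\omega$,
$$\mathbb P\{|\phi(f)-\mu|>\mu/4\}\le Ce^{-cpL}.$$
Take a $1/4$-net of the unit sphere with at most $9^p$ points. Since $L$ is large, with probability at least $0.9$ we have $|\phi-\mu|\le\mu/4$ on the whole net. Then $\phi\le5\mu/3$ on the sphere, and hence $\phi\ge3\mu/4-5\mu/12=\mu/3$ on the sphere.

Now $\|(AQ)^\top f\|_\infty\ge\phi(f)$. By duality, every $y\in\mathbb R^p$ equals $AQx$ for some $x$ with
$$\|x\|_1\le C\sqrt{p/L}\,\|y\|_2.\tag{6}$$

**A sparse vector with a short image.** Take $k'\le n/4$ good indices. By averaging over signs, some $v=\sum_j\pm(e_j-e_{j+n/2})$ has $\|\Gamma v\|_2\le18\theta\sqrt{k'}$. This choice does not depend on $A_0$, so $\mathbb E\|AQv\|_2^2=\|\Gamma v\|_2^2$. Thus $\|AQv\|_2\le60\theta\sqrt{k'}$ with probability at least $0.9$.

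By (6), some $x$ has $AQx=AQv$ and $\|x\|_1\le C\theta\sqrt{k'p/L}$. For $k'=\lceil C'(1+\theta^2p/L)\rceil$ with a suitable constant $C'$, this is less than $\|v\|_1=2k'$. This value of $k'$ is at most $n/4$ because $n/p$ is large. So BP fails on the $2k'$-sparse vector $v$.

The joint probability of these events is at least $0.9\cdot0.8>1/2$. Fubini's theorem supplies a fixed $A$. ∎

## E Proof of Theorem 4.2

(a) We adapt the packing argument of Foucart et al. (2010). Put $k'=\lfloor k/2\rfloor\ge k/3$, and recall that $k\le p$. There is a family of $k'$-subsets $T\subset[n]$, with pairwise intersections of size less than $k'/2$, that has at least $(n/4k')^{k'/2}\ge e^{k'L/4}$ members (Foucart & Rauhut, 2013, Lemma 10.12).

Give the range of $AQ$ the norm $\|y\|_*=\min\{\|x\|_1:AQx=y\}$. Because $AQ$ recovers sparsity $2k'$, the points $AQ\mathbf 1_T$ have norm $k'$ and mutual distances greater than $k'$. Each has at most $\ell=\min\{p,k's\}$ nonzero coordinates. By comparing volumes, an $\ell$-dimensional coordinate subspace contains at most $3^\ell$ of them. Therefore
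$$k'L/4\le\log\Big(\binom p\ell3^\ell\Big)\le\ell\log(3ep/\ell).$$
If $\ell=p\le k's$, this gives $s\ge cL$. Otherwise it gives $L/s\le4\log(9e\kappa L/s)$, and hence $L/s\le C\log(2\kappa)$.

(b) Suppose $\theta\sqrt{s+1}\le1/3$. By the Cauchy–Schwarz inequality, $\|Q-I\|_{1\to1}\le1/3$. So $Q$ is invertible and $\|Q^{-1}-I\|_{1\to1}\le1/2$. The vector $v=Q^{-1}(e_1-e_{p+1})$ lies in $\ker(AQ)$ and is within $\ell_1$ distance 1 of $e_1-e_{p+1}$. For $T=\{1,p+1\}$, it follows that $\|v_T\|_1-\|v_{T^c}\|_1\ge1$. This contradicts the null space property of order 2. ∎
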